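# Quantum Algorithm and Lower Bound for Online Newton Methods with Low-Rank Hessian Update

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of each Hessian an online player must see in order to keep up with the online Newton method that sees all of it. Let $\Lambda$ be the Newton regret bound of a given loss sequence, and let $n$ be the dimension. We give a method that uses $k$ Hessian–vector products per round, or $O(k)$ quantum zeroth-order queries, and has regret $\widetilde O(\Lambda+\sqrt{\Lambda n/k})$ without knowing $\Lambda$. We prove that this is optimal up to logarithmic factors, even for exp-concave quadratic losses and quantum first-order queries of arbitrary precision. A player who sees only the gradient at its own decision can suffer regret $\Omega(n)$ when $\Lambda=O(\log n)$.

## 1. Introduction

We study online convex optimization with limited access to second derivatives. In round $t\in[T]$ a player picks $x_t$ from a compact convex set $\mathcal K\subseteq\mathbb R^n$, and an adversary then picks a convex loss $f_t$. With $x^*$ a minimizer of $\sum_t f_t$ over $\mathcal K$, the regret is

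$$R(T)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(x^*).$$

A loss is $\alpha$-exp-concave if $e^{-\alpha f_t}$ is concave. For such losses the online Newton step has regret $O(n\log T)$ (Hazan et al., 2007). Its preconditioner is a sum of rank-one products of gradients.

He et al. (2024) obtain the same regret from $O(1)$ quantum function evaluations per round. They also introduce an online Newton method whose preconditioner is the sum of the true Hessians, each of which they estimate with $O(n)$ quantum gradient queries. Both methods have the bound $O(n\log T)$, and they leave open whether updates of higher rank improve the regret.

The worst case cannot separate these methods, because exp-concave losses force regret of order $n\log T$ even with full information (Ordentlich & Cover, 1998). We therefore compare the methods sequence by sequence, using the following quantity. Here $D$ bounds the diameter of $\mathcal K$ and $L$ bounds the Hessians.

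**Definition 1 (Newton bound).** For $y_1,\dots,y_T\in\mathcal K$, let

$$\Lambda(y_1,\dots,y_T)=LD^2+\sum_{t=1}^T\nabla f_t(y_t)^\top\Big(LI+\sum_{s\le t}\nabla^2f_s(y_s)\Big)^{-1}\nabla f_t(y_t).$$

Write $\Lambda_{\rm play}=\Lambda(x_1,\dots,x_T)$ and $\Lambda_*=\Lambda(x^*,\dots,x^*)$.

The proof of Theorem 2 of He et al. (2024) bounds the regret of their Hessian method by a multiple of $\Lambda_{\rm play}$. The quantity $\Lambda_*$ depends on the losses alone. For exp-concave losses both are at most $LD^2+(n/\alpha)\log(1+T)$, but they can be far smaller. For example, suppose that some matrix $H\succ0$ satisfies $\nabla^2f_t\succeq H$ and $\nabla f_t^\top H^{-1}\nabla f_t\le1$ throughout. Then both are at most $LD^2+1+\log T$ in every dimension.

Our question is this: *with $q$ queries per round, what regret is achievable on sequences whose Newton bound is $\Lambda$?*

**Problem Setting.** The player queries $f_t$ after committing to $x_t$, and loses access to it when the round ends. Our upper bounds allow a completely adaptive adversary, who sees $x_t$ before choosing $f_t$.

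On $\mathcal K$ we assume $0\preceq\nabla^2f_t\preceq LI$ and $\|\nabla f_t\|\le G$, and we enlarge $L$ if necessary so that $G\le LD$. Queries may be made in a small neighborhood of $\mathcal K$, where the Hessians are $\beta$-Lipschitz. These constants are known, and $\beta$ affects only the numerical precision. Following He et al. (2024), we assume that for a known $\eta\in(0,1]$ and all $x,y\in\mathcal K$,

$$f_t(y)\ge f_t(x)+\nabla f_t(x)^\top(y-x)+\frac\eta2(y-x)^\top\nabla^2f_t(x)(y-x).\tag{1}$$

A loss is *$\kappa$-stable* if $\nabla^2f_t(x)\preceq\kappa\nabla^2f_t(y)$ for all $x,y\in\mathcal K$ (cf. Karimireddy et al., 2018). This implies (1) with $\eta=1/\kappa$. Quadratic losses have $\kappa=1$.

**Contribution.** We summarize the results with $L,D,\kappa,\alpha$ treated as constants.

- We give a method with regret $\widetilde O(\Lambda_*+\sqrt{\Lambda_*n/k})$ that uses an update of rank at most $2k$ and makes $4(k+1)$ quantum zeroth-order queries per round (Theorem 1). When $\Lambda_*$ is polylogarithmic, eight queries per round give regret $\widetilde O(\sqrt n)$. The previous guarantee with $O(1)$ queries was $O(n\log T)$.
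- We prove a lower bound that matches up to logarithmic factors (Theorem 2). It holds against an oblivious adversary, for quantum players with any amount of memory and precision. Its main tool shows that a quantum query to a slightly perturbed real matrix reveals only $O(n\log n)$ bits (Lemma 3).
- We treat two weaker kinds of feedback. Gradient-only players can suffer regret $\Omega(n)$ when $\Lambda_*=O(\log n)$ (Theorem 3). Classical zeroth-order players need $\widetilde\Theta(n)$ times as many queries as quantum ones to reach our bound (Theorem 4).

**Table 1.** Regret on exp-concave quadratic sequences with $\Lambda_*=O(\lambda)$. Here $\log n\le\lambda\le n/10$, $n^2\le T\le\mathrm{poly}(n)$, and logarithmic factors are omitted.

| Feedback per round | Upper bound | Lower bound |
|---|---|---|
| Value and gradient at $x_t$ | $n$ (Hazan et al., 2007) | $n$ (Theorem 3) |
| $O(1)$ quantum values, previously | $n$ (He et al., 2024) | |
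| $q\ge8$ quantum values | $\lambda+\sqrt{\lambda n/q}$ (Theorem 1) | matching (Theorem 2) |
| $q\ge2$ classical or quantum gradients | $\lambda+\sqrt{\lambda n/q}$ (Theorem 1) | matching (Theorem 2) |
| $q\ge2n+2$ classical values | $\lambda+\sqrt{\lambda n^2/q}$ (Theorem 1) | matching (Theorem 4) |

Section 2 fixes the query model. Sections 3 and 4 give the method and its regret, Section 5 gives the lower bound, and Section 6 treats weaker feedback. Section 7 concludes. Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2. Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_A^2=x^\top Ax$. We put $g_t=\nabla f_t(x_t)$ and $H_t=\nabla^2f_t(x_t)$. A twice differentiable $f$ is $\alpha$-exp-concave if $\alpha\nabla f\nabla f^\top\preceq\nabla^2f$.

A *state* is a density matrix $\rho$. An *effect* is an operator $0\preceq E\preceq I$, and it describes an event of probability $\operatorname{tr}(E\rho)$. The letters $c,C$ denote positive absolute constants.

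### 2.2 Basic Concepts and Frameworks

Our algorithm uses the quantum zeroth-order oracle $|x\rangle|y\rangle\mapsto|x\rangle|y+f(x)\rangle$, and only through the following known result.

**Lemma 1** (Jordan, 2005; He et al., 2024, Lemma 1). *Let $f$ be Lipschitz and smooth near $x$, with known constants, and let $\zeta,\delta'>0$. Four calls to a sufficiently precise zeroth-order oracle or its inverse give a vector within distance $\zeta$ of $\nabla f(x)$, with probability at least $1-\delta'$.*

Our lower bound allows much stronger access. A *general query* to $f$ is a unitary

$$\sum_{x\in\mathcal X}|x\rangle\langle x|\otimes W_x\big(f(x),\nabla f(x)\big),$$

where $\mathcal X\subset\mathbb R^n$ is any finite set and each $W_x$ is any measurable unitary-valued function. This covers value oracles, gradient oracles and phase oracles, together with their inverses and controlled versions, under any rounding rule.

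The player has a quantum memory of arbitrary finite dimension. It applies arbitrary channels between queries and obtains its decisions by measurement.

## 3. Quantum Online Newton Method with Low-Rank Update

If $u$ is uniform on $\{\pm1\}^n$, then $(H_tu)u^\top$ has mean $H_t$, and $H_tu$ can be found from two nearby gradients. Algorithm 1 averages $k$ such estimates. The sum of the estimates over time can be indefinite, so we add a regularizer $\mu I$ with $\mu\approx Ln/k$.

A full Newton step with this regularizer would give a bound of order $\Lambda+n/k$. We instead give the estimated curvature a weight $\theta\le1$. The bound then becomes $\Lambda/\theta+\theta n/k$, and the algorithm balances the two terms online.

**Algorithm 1: Quantum online Newton method with low-rank update**

**Input:** number of probes $k$, regularizer $\mu$, precision parameters $h,\zeta$.

1. Choose $x_1\in\mathcal K$. Set $B_0=\mu I$ and $V_0=LD^2$.
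2. For $t=1,\dots,T$:
   1. Play $x_t$ and receive the oracle for $f_t$.
   2. Draw independent uniform $u_1,\dots,u_k\in\{\pm1\}^n$.
   3. Use Lemma 1 with $\delta'=\delta/(2(k+1)T)$ to get estimates $\tilde g_t$ of $\nabla f_t(x_t)$ and $\tilde g_{t,j}$ of $\nabla f_t(x_t+hu_j)$.
   4. Set $y_j=(\tilde g_{t,j}-\tilde g_t)/h$ and $\widetilde H_t=\frac1{2k}\sum_j(y_ju_j^\top+u_jy_j^\top)$.
   5. Set $B_t=B_{t-1}+\widetilde H_t$, $\;V_t=V_{t-1}+\tilde g_t^\top B_t^{-1}\tilde g_t$, and $\theta_t=\min\{\eta/3,\sqrt{V_t/(\mu D^2)}\}$.
   6. Let $x_{t+1}$ minimize over $x\in\mathcal K$ the function
   $$\sum_{s\le t}\tilde g_s^\top x+\frac{\theta_t}2\Big(\mu\|x-x_1\|^2+\sum_{s\le t}(x-x_s)^\top\widetilde H_s(x-x_s)\Big).$$

If some $B_t$ is not positive definite, the player keeps its current decision from then on. With our parameters this has probability at most $\delta$.

Each round makes $4(k+1)$ quantum zeroth-order queries. The gradient estimates can also be obtained from $k+1$ classical gradients or $(k+1)(n+1)$ classical values. By the Woodbury formula, for $k\le n$ the remaining work is $O(kn^2)$ operations and one projection in the $B_t$-norm.

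We choose $h$ and then $\zeta$ small enough that all queries lie in the allowed neighborhood and

$$\sqrt n\,(\beta hn/2+2\zeta/h)\le L/T,\qquad \zeta\le LD/T.\tag{2}$$

Set $\ell=n\log(11nT)+\log(8/\delta)$ and $\Delta=8L\ell/k+2L$. A single estimate $\widetilde H_t$ is very inaccurate, but the next lemma shows that sums of estimates are accurate.

**Lemma 2.** *With probability at least $1-\delta$, for all $t\le T$ we have $\|\tilde g_t-g_t\|\le LD/T$ and*

$$\Big|\sum_{s\le t}z_s^\top(\widetilde H_s-H_s)z_s\Big|\le\frac12\sum_{s\le t}z_s^\top H_sz_s+\Delta.\tag{3}$$

*Inequality (3) holds simultaneously for all constant sequences $z_s=z$ with $\|z\|=1$ and all sequences $z_s=(x-x_s)/D$ with $x\in\mathcal K$.*

The proof is in Appendix B.1. The estimator itself is standard (see Martens et al., 2012). Bandit Newton methods also accumulate indefinite unbiased Hessian estimates (Lattimore & György, 2023; Suggala et al., 2024). The last step of the algorithm is an instance of adaptive follow-the-regularized-leader (McMahan, 2017).

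## 4. Parameter Selection and Regret Analysis

The constant sequences in Lemma 2 show that $B_t$ is large enough to serve as a preconditioner. The other sequences show that the true curvature in (1) pays for the estimated curvature at $x^*$. Together they give the regret bound.

**Theorem 1.** *Let $\mu\ge16L\ell/k+8L$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$R(T)\le\frac{10}\eta\Lambda_{\rm play}+6\sqrt{\mu D^2\Lambda_{\rm play}}.$$

*Suppose also that the losses are $\kappa$-stable, $\eta=1/\kappa$ and $\mu\ge160\kappa^3L$. Then on the same event,*

$$R(T)\le164\kappa^2\Lambda_*+9\sqrt{\kappa\mu D^2\Lambda_*}.$$

The proof is in Appendix B.2. For constant $\kappa$ and the smallest admissible $\mu$, the bound is

$$R(T)=O\Big(\Lambda_*+\sqrt{\Lambda_*\,LD^2\,\tfrac nk\log\tfrac{nT}\delta}\Big).$$

With exact Hessians, (3) holds with $\Delta=0$, and the same proof gives $O(\kappa^2\Lambda_*)$. The square-root term is therefore the cost of seeing only $k$ products with each Hessian.

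## 5. Quantum Lower Bound

We now show that the square-root term is necessary. The hard sequence has large total curvature in every direction except one, $v$. A player who knows the Hessians can find $v$ and move along it.

A single Hessian such as $I-vv^\top$ would reveal $v$ in one query. We instead use two Hessians, one after the other. Their approximate kernels have dimension about $n/16$ and meet only in the line through $v$. The player must then carry information about the first kernel into the second stage.

Counting qubits does not bound this information, since a query may have any precision. The next lemma bounds it once a small perturbation is added.

**Lemma 3.** *Let $n\ge2$ and $r,Q\ge1$. Let $Z$ be a random symmetric matrix whose entries on and above the diagonal are independent with density $\sin^2(rz)/(\pi rz^2)$. Consider an algorithm that starts in a fixed state and makes $Q$ general queries to $x\mapsto\frac12x^\top(H+Z)x$. Let $\rho(H)$ be its output state, averaged over $Z$. Then there is a state $\sigma$ such that*

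$$\rho(H)\preceq e^{CnQ\log(nr)}\,\sigma$$

*for every symmetric $H$ with entries in $[-1,1]$.*

The second lemma says that a small multiple of $n^2$ bits about a subspace is of little use for passing a test tied to a random vector in it. Its conclusion has the same form as its hypothesis, so it can be applied once for each stage.

**Lemma 4.** *Fix $\gamma\in(0,1]$, let $n$ be large enough in terms of $\gamma$, and put $m=\lfloor n/16\rfloor$. Let $U$ be a uniformly random $m$-dimensional subspace of $\mathbb R^n$, and let $v$ be a uniform unit vector in $U$. Suppose that states $\rho_U,\sigma$ and effects $E_v$ satisfy*

$$\rho_U\preceq e^{10^{-6}\gamma^2n^2}\sigma\ \text{ for all }U,\qquad \mathbb E\,E_v\preceq e^{-\gamma n}I.$$

*Then $\mathbb E\operatorname{tr}(E_v\rho_U)\le e^{-\gamma n/640}$.*

**Theorem 2.** *Let $n$ be sufficiently large, let $\mathcal K$ be the unit ball, and let $T\ge n^2$. Let $q\ge1$ and $100\le\lambda\le n/10$ be integers. For every player making at most $q$ general queries per round, there is a fixed sequence of $\frac19$-exp-concave quadratic losses, with $L=4$, $G=6$, $D=2$ and $\Lambda_*\le C\lambda$, on which*

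$$R(T)\ge c\Big(\lambda+\sqrt{\frac{\lambda n}{q\log n}}\Big)$$

*with probability at least $1-e^{-cn}$.*

The proofs are in Appendices B.3–B.5. For $q\ge8$ and $T=\mathrm{poly}(n)$, Theorems 1 and 2 differ by a factor $O(\log n)$. In particular, $\widetilde\Theta(n/\lambda)$ quantum queries per round are necessary and sufficient for regret $O(\lambda)$ on this class.

## 6. Extensions

### 6.1 Gradient-Only Feedback

The online Newton step uses only $\nabla f_t(x_t)$. The next theorem shows that no method with this feedback can match Algorithm 1, even for $k=1$.

**Theorem 3.** *Let $n$ be sufficiently large, let $\mathcal K$ be the unit ball, and let $T\ge n^2$. Suppose the player observes only $f_t(x_t)$ and $\nabla f_t(x_t)$. There is a completely adaptive adversary that plays $\frac1{16}$-exp-concave quadratics with $L=4$, $G=6$, $D=2$ and $\Lambda_*\le C\log n$, and that forces $R(T)\ge n/25$ with probability at least $1/3$.*

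The proof is in Appendix B.6. For $T=n^2$, Algorithm 1 with $k=1$ has regret $O(\sqrt n\log n)$ on this class.

### 6.2 Classical Zeroth-Order Feedback

A classical function value reveals only $O(\log n)$ bits about a perturbed Hessian. Using this in place of Lemma 3 gives a stronger bound.

**Theorem 4.** *For classical players making at most $q\ge n$ value queries per round, Theorem 2 holds with the bound*

$$R(T)\ge c\Big(\lambda+\sqrt{\frac{\lambda n^2}{q\log n}}\Big).$$

The proof is in Appendix B.7. For $q\ge2n+2$, Algorithm 1 with finite differences matches this up to logarithmic factors.

## 7. Conclusion and Discussion

Updates of higher rank do improve online regret. On sequences with a polylogarithmic Newton bound, the optimal regret is $\widetilde\Theta(n)$ with the gradient alone and $\widetilde\Theta(\sqrt{n/k})$ with $1\le k\le n$ Hessian–vector products. Quantum value queries save a factor $\widetilde\Theta(n)$ over classical value queries. Quantum gradient queries save at most logarithmic factors over classical gradient queries.

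Our lower bounds restrict the information available to the player. They do not cover a player who sees the whole Hessian and is restricted only in the rank of its update. We also leave open the logarithmic gap between Theorems 1 and 2, and whether Theorem 3 holds for randomized players against an oblivious adversary.

## Appendix A. Extended Related Works

### A.1 Online Convex Optimization

Regret bounds in terms of accumulated curvature go back to Bartlett et al. (2007). For scalar curvature, Charikar et al. (2026) prove sequence-dependent lower bounds, and Asgari (2026) treats curvature that is hidden from the player. Our problem concerns matrix curvature, whose directions must also be learned.

Sketched online methods (Luo et al., 2016; Feinberg et al., 2023) compress a matrix built from observed gradients and obtain no further Hessian information. Several Hessian–vector products per step are used in offline optimization (Liu et al., 2023) and with i.i.d. losses (Godichon-Baggioni et al., 2026). For i.i.d. least squares, averaged gradient descent already attains fast rates (Bach & Moulines, 2013). Our lower bound relies on the order in which the losses arrive.

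### A.2 Quantum Optimization

Zhang and Shao (2024) prove a nearly linear lower bound for Hessian estimation with phase oracles. Childs et al. (2021) study matrix–vector queries over finite fields. Childs (2026) and Augustino et al. (2026) prove lower bounds over the reals and apply them to convex optimization.

Lemma 3 starts from the observation behind the Fourier-rank method: after few queries, amplitudes have only low-rank frequencies. We combine it with the classical translation-invariance argument for Nikolskii-type inequalities. This gives a bound on the whole output state, which we need in order to pass from one matrix to the next. Lemma 4 is in the spirit of the subspace sampling theorem of Klartag and Regev (2011), but does not use it.

## Appendix B. Proof Details

### B.1 Proof of Lemma 2

With probability at least $1-\delta/2$, all gradient estimates are $\zeta$-accurate. Let $\widehat H_t$ be defined like $\widetilde H_t$, with $H_tu_j$ in place of $y_j$. On this event $\|y_j-H_tu_j\|\le\beta hn/2+2\zeta/h$. By (2), $\|\widetilde H_t-\widehat H_t\|\le L/T$. It therefore suffices to prove (3) for $\widehat H_t$, with $\Delta-L$ in place of $\Delta$ and failure probability $\delta/2$.

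Fix $0\preceq H\preceq LI$ and $\|z\|\le1$. Let $Y=(z^\top Hu)(u^\top z)$ for a uniform sign vector $u$, so that $\mathbb EY=z^\top Hz$. Even moments of Rademacher sums are at most the corresponding Gaussian moments. By Cauchy–Schwarz,

$$\mathbb E|Y|^p\le(2p-1)!!\,\|Hz\|^p\le2^{p-1}p!\,\|Hz\|^p.$$

Take $a=\pm1/(8L)$. Then $2|a|\|Hz\|\le1/4$ and $\|Hz\|^2\le Lz^\top Hz$. Expanding the exponential gives

$$\mathbb Ee^{aY}\le1+a\,z^\top Hz+4a^2\|Hz\|^2\le\exp\big((a+|a|/2)\,z^\top Hz\big).$$

Fix one of the sequences $(z_s)$ in the statement. Both $z_s$ and $H_s$ are determined before the probes of round $s$ are drawn. Hence, for either sign,

$$\exp\Big(\frac k{8L}\sum_{s\le t}\big[\pm z_s^\top(\widehat H_s-H_s)z_s-\tfrac12z_s^\top H_sz_s\big]\Big)$$

is a nonnegative supermartingale. By Ville's inequality, the sum ever exceeds $8L\ell/k$ with probability at most $e^{-\ell}$.

Let $\epsilon=1/(5nT)$. Take an $\epsilon$-net of the unit sphere and an $\epsilon D$-net of $\mathcal K$, each of size at most $(11nT)^n$. A union bound over both nets and both signs costs at most $4(11nT)^ne^{-\ell}=\delta/2$.

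Passing from a net point to a general point moves each $z_s$ by at most $\epsilon$. Since $\|\widehat H_s\|\le Ln$, the sum changes by at most $T\epsilon(2Ln+3L)\le L$. The resulting bound is $8L\ell/k+L=\Delta-L$. ∎

### B.2 Proof of Theorem 1

Work on the event of Lemma 2, and note that $\Delta\le\mu/2$ and $\mu\ge8L$. Put

$$\bar A_t=\mu I+\sum_{s\le t}H_s,\qquad\Gamma=\sum_{t=1}^T\|x_t-x^*\|_{H_t}^2,$$

$$\Psi_t(x)=\frac12\Big(\mu D^2+\mu\|x-x_1\|^2+\sum_{s\le t}(x-x_s)^\top\widetilde H_s(x-x_s)\Big).$$

Inequality (3) gives

$$B_t\succeq\tfrac12\bar A_t,\qquad\Psi_t\ge0\text{ on }\mathcal K,\qquad\Psi_T(x^*)\le\tfrac54\mu D^2+\tfrac34\Gamma.\tag{4}$$

**A bound in terms of $V_T$.** Define $\theta_0$ by the same formula as $\theta_t$, and let

$$\Phi_t(x)=\sum_{s\le t}\tilde g_s^\top(x-x_s)+\theta_t\Psi_t(x).$$

For each $t\ge0$ this is a quadratic with Hessian $\theta_tB_t$, and $x_{t+1}$ minimizes it on $\mathcal K$. Since $\theta_t\ge\theta_{t-1}$ and $\Psi_t\ge0$, every $x\in\mathcal K$ satisfies

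$$\begin{aligned}
\Phi_t(x)&\ge\Phi_{t-1}(x)+\tilde g_t^\top(x-x_t)+\tfrac{\theta_{t-1}}2(x-x_t)^\top\widetilde H_t(x-x_t)\\
&\ge\Phi_{t-1}(x_t)+\tilde g_t^\top(x-x_t)+\tfrac{\theta_{t-1}}2\|x-x_t\|_{B_t}^2\\
&\ge\Phi_{t-1}(x_t)-\frac{V_t-V_{t-1}}{2\theta_{t-1}}.
\end{aligned}$$

We have $\|\tilde g_t\|\le2LD$ and $B_t\succeq4LI$. Thus $V_t-V_{t-1}\le LD^2$, and so $V_t\le2V_{t-1}$. Now sum the display over $t$, using $\Phi_0\ge0$ and $\sum_t(V_t-V_{t-1})/\sqrt{V_t}\le2\sqrt{V_T}$. This gives

$$-\Phi_T(x^*)\le\frac{3V_T}{2\eta}+\sqrt{2\mu D^2V_T}.$$

By (4), $\theta_T\Psi_T(x^*)\le\frac54\sqrt{\mu D^2V_T}+\eta\Gamma/4$. By (1) and the accuracy of the gradients,

$$R(T)\le\theta_T\Psi_T(x^*)-\Phi_T(x^*)+LD^2-\frac\eta2\Gamma.$$

Since $LD^2\le V_T/\eta$, we conclude that

$$R(T)\le\frac{5V_T}{2\eta}+3\sqrt{\mu D^2V_T}-\frac\eta4\Gamma.\tag{5}$$

**The first claim.** By (4) and $\|\tilde g_t-g_t\|\le LD/T$,

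$$V_T\le\tfrac32LD^2+4\sum_t\|g_t\|^2_{\bar A_t^{-1}}\le4\Lambda_{\rm play}.\tag{6}$$

Substituting in (5) proves the first claim.

**The second claim.** Write $g_t-\nabla f_t(x^*)=\bar H(x_t-x^*)$, where $\bar H$ is the average Hessian on the segment from $x^*$ to $x_t$. Since $\bar H\preceq LI$ and $\bar H\preceq\kappa H_t$,

$$\|g_t-\nabla f_t(x^*)\|^2\le\kappa L\|x_t-x^*\|_{H_t}^2.$$

Stability also gives $\bar A_t\succeq\kappa^{-1}\big(LI+\sum_{s\le t}\nabla^2f_s(x^*)\big)$. The first inequality in (6) therefore yields $V_T\le8\kappa\Lambda_*+8\kappa L\Gamma/\mu$. Substituting in (5) and using $\mu\ge160\kappa^3L$,

$$R(T)\le20\kappa^2\Lambda_*+9\sqrt{\kappa\mu D^2\Lambda_*}+\sqrt{72\kappa LD^2\,\Gamma}-\frac\Gamma{8\kappa}.$$

The last two terms sum to at most $144\kappa^2LD^2\le144\kappa^2\Lambda_*$. ∎

### B.3 Proof of Lemma 3

Identify a symmetric matrix with the vector $h\in\mathbb R^d$ of its entries on and above the diagonal, where $d=n(n+1)/2$. Put $p=2nQ$, $J=\lceil16rd^2\rceil$ and $K=(2J)^p$.

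**Step 1: bounded frequencies.** Let $\Omega$ be the image of a polynomial map $\mathbb R^p\to\mathbb R^d$ of degree at most two. Let $\mathcal F$ be the linear span of the functions $e^{i\omega\cdot h}$ with $\omega\in\Omega$ and $\|\omega\|_\infty\le r$. We construct a probability measure $\nu$, depending only on $d$, such that

$$|F(h_0)|^2\le64eK\int|F|^2\,d\nu\qquad\text{for all }F\in\mathcal F,\ h_0\in[-1,1]^d.\tag{7}$$

Let $s(h)=\prod_j\frac{\sin(h_j/d)}{h_j/d}$. Let $\nu_0$ be the probability measure with density $s^2/(\pi d)^d$, and let $\nu_1$ be uniform on the cube $\mathcal C=[-d,d]^d$. Write $\|\cdot\|_{\nu_i}$ for the $L^2(\nu_i)$ norm.

For $F\in\mathcal F$ we can write $F(h)s(h)=\int_{[-2r,2r]^d}a(\omega)e^{i\omega\cdot h}\,d\omega$. Cauchy–Schwarz and Plancherel give

$$\|a\|_{L^1}\le(4r)^{d/2}(2\pi)^{-d/2}\|Fs\|_{L^2}=(2rd)^{d/2}\|F\|_{\nu_0}.$$

Let $PF$ be the Taylor polynomial of $Fs$ at $0$ of degree less than $J$, divided by $s$. On $\mathcal C$ we have $s\ge2^{-d}$ and $|\omega\cdot h|\le2rd^2$. The Taylor remainder of $e^{i\omega\cdot h}$ is thus at most $(2rd^2)^J/J!\le e^{-J}$. Hence

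$$\sup_{\mathcal C}|F-PF|\le(8rd)^{d/2}e^{-J}\|F\|_{\nu_0}\le\|F\|_{\nu_0}.\tag{8}$$

The Taylor coefficients that we keep for $e^{i\omega\cdot h}s(h)$ are polynomials of degree less than $2J$ in the $p$ parameters of $\omega$. There are at most $K$ monomials of such degree, so $P\mathcal F$ has dimension at most $K$.

Let $(G_j)$ be an orthonormal basis of $P\mathcal F$ in $L^2(\nu_1)$. By Markov's inequality, the set

$$\mathcal Y=\Big\{y\in\mathcal C:\sum_j|G_j(y)|^2\le2K\Big\}$$

has $\nu_1$-measure at least $1/2$. For $y\in\mathcal Y$ we have $|PF(y)|\le\sqrt{2K}\|PF\|_{\nu_1}$. Together with (8), this gives $|F(y)|\le2\sqrt{2K}(\|F\|_{\nu_0}+\|F\|_{\nu_1})$. With $\nu_2=(\nu_0+\nu_1)/2$, it follows that

$$|F(y)|^2\le32K\int|F|^2\,d\nu_2.$$

The space $\mathcal F$ is translation invariant. Apply the last inequality to $F(\cdot+h_0-y)$, and average over $y$ uniform in $\mathcal Y$. The shift $h_0-y$ lies in $[-d-1,d+1]^d$. Its density is at most $2(2d)^{-d}\le2e(2d+2)^{-d}$. This proves (7), with $\nu$ the convolution of $\nu_2$ and the uniform measure on $[-d-1,d+1]^d$.

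**Step 2: arbitrary frequencies.** Let $\psi(h)=\sum_\omega a_\omega e^{i\omega\cdot h}$ be a finite sum with frequencies in $\Omega$, of any size. For $\xi\in\mathbb R^d$ put

$$F_\xi(h)=\sum_{\|\omega-\xi\|_\infty\le r}a_\omega e^{i(\omega-\xi)\cdot h}.$$

The characteristic function of $Z$ is $\prod_j(1-|\omega_j|/(2r))_+$. Expanding both squares therefore shows that

$$\mathbb E|\psi(h+Z)|^2=(2r)^{-d}\int|F_\xi(h)|^2\,d\xi.$$

Step 1 applies to $F_\xi$ with the set $\Omega-\xi$, and $\nu$ does not depend on $\xi$. Integrating (7) over $\xi$ gives

$$\mathbb E|\psi(h_0+Z)|^2\le64eK\int\mathbb E|\psi(h+Z)|^2\,d\nu(h).\tag{9}$$

**Step 3: amplitudes.** Purify the algorithm. For the loss $\frac12x^\top Hx$, the value and the gradient at $x$ depend on $H$ only through $Hx$. Expanding over the $Q$ query points, the inner product of the output vector with any fixed vector has the form

$$\psi(H)=\sum_X\psi_X(HX).$$

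The sum runs over finitely many $X\in\mathbb R^{n\times Q}$, and each $\psi_X$ is bounded and measurable.

Trigonometric polynomials are dense in $L^2$ of any finite Borel measure on $\mathbb R^{n\times Q}$. Thus $\psi$ is a limit of finite linear combinations of the functions $e^{i\operatorname{tr}(Y^\top HX)}$, in $L^2$ of the sum of the two measures appearing in (9). The frequency of such a function is bilinear in $(X,Y)\in\mathbb R^p$. So Step 2 applies to each approximant, and (9) passes to the limit.

Since the fixed vector was arbitrary, (9) is an operator inequality for the purified states. Tracing out the purifying registers gives $\rho(H)\preceq64eK\sigma$ with $\sigma=\int\rho(h)\,d\nu(h)$. Finally, $\log(64eK)=O(nQ\log(nr))$. ∎

### B.4 Proof of Lemma 4

Let $p=\lfloor\gamma m/12\rfloor$. Given $U$, draw independent uniform unit vectors $v_1,\dots,v_p\in U$. We first show that, for $0\le j<p$,

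$$\mathbb E[E_{v_{j+1}}\mid v_1,\dots,v_j]\preceq\epsilon I,\qquad\epsilon=2e^{-\gamma m/8}.\tag{10}$$

The case $j=0$ follows from the hypothesis. For $j\ge1$, let $W$ be the span of $v_1,\dots,v_j$, and let $b$ be the squared length of the projection of $v_{j+1}$ onto $W$.

Condition on $v_1,\dots,v_j$. By rotation invariance, $v_{j+1}=\sqrt b\,w+\sqrt{1-b}\,w'$, where $w$ and $w'$ are uniform unit vectors in $W$ and $W^\perp$, and $b\sim\mathrm{Beta}(\frac j2,\frac{m-j}2)$. These three variables are independent. A uniform unit vector of $\mathbb R^n$ has the same description with $n$ in place of $m$.

The Beta function decreases in its second argument. So the conditional density of $v_{j+1}$, relative to the uniform measure, is at most $(1-b)^{-(n-m)/2}$. When $b\le\gamma/2$ this is at most $e^{\gamma n/2}$, so this region contributes at most $e^{-\gamma n/2}I$ to (10).

For the other region, Lemma 2.2 of Dasgupta and Gupta (2003) states that $\Pr[b\ge aj/m]\le\exp(\frac j2(1-a+\log a))$ for $a>1$. Take $a=\gamma m/(2j)\ge6$, for which $1+\log a\le a/2$. Then $\Pr[b>\gamma/2]\le e^{-\gamma m/8}$, which proves (10).

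Since $E_v^2\preceq E_v$, iterating (10) gives, for every unit vector $\phi$,

$$\mathbb E\|E_{v_p}\cdots E_{v_1}\phi\|^2\le\epsilon^p.$$

Put $\bar E_U=\mathbb E[E_v\mid U]$. Conditional independence gives $\bar E_U^{\,p}\phi=\mathbb E[E_{v_p}\cdots E_{v_1}\phi\mid U]$. By Jensen's inequality, $\mathbb E\|\bar E_U^{\,p}\phi\|^2\le\epsilon^p$, and hence $\mathbb E\operatorname{tr}(\sigma\bar E_U^{\,2p})\le\epsilon^p$. A second use of Jensen's inequality gives

$$\mathbb E\operatorname{tr}(\rho_U\bar E_U)\le\big(\mathbb E\operatorname{tr}(\rho_U\bar E_U^{\,2p})\big)^{1/(2p)}\le\exp\Big(\frac{10^{-6}\gamma^2n^2}{2p}\Big)\sqrt\epsilon.$$

For large $n$ we have $p\ge\gamma m/16$ and $m\ge n/20$. The right side is then at most $\sqrt2\,e^{\gamma m/64-\gamma m/16}\le e^{-\gamma n/640}$. ∎

### B.5 Proof of Theorem 2

Let $M=\lfloor c_0n/(q\log n)\rfloor$, where $c_0\le1/10$ is a small absolute constant. We first assume $M\ge\lambda$ and put $N=\lambda M$. Then $10^4\le N\le n^2/100$.

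**The losses.** Draw independent $a_1,\dots,a_N\sim\mathcal N(0,I/n)$. Set $S=\sum_ja_j$ and $v=-S/\|S\|$. Given these vectors, draw $U_1,U_2$ independently and uniformly among the $m$-dimensional subspaces containing $v$, where $m=\lfloor n/16\rfloor$. Each pair $(U_i,v)$ has the law in Lemma 4.

Let $P_i$ be the orthogonal projection onto $U_i^\perp$. Draw independent $Z_1,Z_2$ as in Lemma 3 with $r=n^6$, and put $H^{(i)}=P_i+n^{-2}I+Z_i$. The adversary plays three stages, followed by zero losses:

1. $M$ rounds of $\frac12x^\top H^{(1)}x$;
2. $M$ rounds of $\frac12x^\top H^{(2)}x$;
3. the $N$ losses $a_j^\top x+\frac12(a_j^\top x)^2$, in order.

**Good draws.** Call a draw *good* if the following hold:

- (i) $\|a_j\|\le2$ for all $j$;
- (ii) $0.9\sqrt N\le\|S\|\le1.1\sqrt N$;
- (iii) $\sum_j(a_j^\top v)^2\le2+2N/n$;
- (iv) $\|Z_1\|,\|Z_2\|\le n^{-2}$;
- (v) $P_1+P_2\succeq\frac14(I-vv^\top)$.

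We check that a draw is good with probability $1-O(1/n)$. Items (i) and (ii) are chi-squared tail bounds.

For (iii), the vectors $a_j-S/N$ are independent of $S$. So the sum equals $\|S\|^2/N$ plus a variable distributed as $\chi^2_{N-1}/n$. Now use $\Pr[\chi_l^2\ge2l+3y]\le e^{-y}$ (Laurent & Massart, 2000) with $y=n/4$.

For (iv), each entry exceeds $n^{-3}$ in absolute value with probability at most $n^{-3}$, and a union bound suffices.

For (v), let $\Pi_i$ project onto $U_i\cap v^\perp$. On $v^\perp$ we have $P_1+P_2=2I-\Pi_1-\Pi_2\succeq(1-\|\Pi_1\Pi_2\|)I$. Take the range of $\Pi_1$ to be a coordinate subspace. Take the range of $\Pi_2$ to be the column span of an $(n-1)\times(m-1)$ standard Gaussian matrix $X$. Then $\|\Pi_1\Pi_2\|\le s_{\max}(\Pi_1X)/s_{\min}(X)$.

The singular values of an $l\times l'$ standard Gaussian matrix, with $l\ge l'$, lie within $\sqrt{l'}+y$ of $\sqrt l$ with probability at least $1-2e^{-y^2/2}$ (Davidson & Szarek, 2001). With $y=\sqrt n/50$, the ratio above is at most $3/4$, which gives (v).

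On a good draw, $P_i\preceq H^{(i)}\preceq3I$ and $|1+a_j^\top x|\le3$ on $\mathcal K$. All losses are then $\frac19$-exp-concave, with $L=4$ and $G=6$.

**The Newton bound on a good draw.** The total loss at $x^*$ is at most its value at the origin, which is $0$. Hence

$$\tfrac M2\,x^{*\top}(H^{(1)}+H^{(2)})x^*\le\|S\|\le1.1\sqrt N.$$

In the $j$th round of stage $i\in\{1,2\}$, the matrix inverted in Definition 1 dominates $4I+jH^{(i)}$. That round therefore contributes at most $x^{*\top}H^{(i)}x^*/j$. The first two stages contribute at most $2.2\sqrt{\lambda/M}\,(1+\log M)\le3\sqrt\lambda$ in total.

In stage 3 the matrix dominates $4vv^\top+\frac M4(I-vv^\top)$, by (v). This stage contributes at most

$$9\sum_j\Big(\frac{(a_j^\top v)^2}4+\frac{16}M\Big)\le\frac94\Big(2+\frac{2N}n\Big)+144\lambda.$$

Since $N/n\le\lambda/10$, we get $\Lambda_*\le C\lambda$.

**The regret on a good draw.** Let $x'_j$ be the $j$th decision of stage 3. Say that the player *wins* if $\sum_ja_j^\top x'_j\le-\sqrt N/4$. All quadratic terms are nonnegative, so a player who does not win has total loss at least $-\sqrt N/4$.

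The total loss of $v$ is at most

$$2Mn^{-2}-0.9\sqrt N+1+N/n\le-0.78\sqrt N.$$

Thus $R(T)\ge\sqrt N/2$ unless the player wins.

**The player rarely wins.** We now use the full random draw, without conditioning on its being good. For fixed $a_1,\dots,a_N$, winning is described by an effect on the player's memory at the start of stage 3. Let $E_v$ be the conditional mean of this effect given $v$.

Suppose stage 3 starts from any fixed state. Each $x'_j$ is chosen before $a_j$ is accessible, so $\sum_ja_j^\top x'_j$ is sub-Gaussian with variance proxy $N/n$. The winning probability is then at most $e^{-n/32}$. As the state was arbitrary,

$$\mathbb E\,E_v\preceq e^{-\gamma_1n}I,\qquad\gamma_1=1/32.\tag{11}$$

For $i=1,2$, let $\mathcal M^{(i)}_U$ be the channel that stage $i$ applies to the memory when $U_i=U$, averaged over $Z_i$. It uses at most $qM$ queries. The known term $n^{-2}I$ can be absorbed into the functions $W_x$.

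Put $\gamma_2=\gamma_1/640$. If $c_0$ is small enough, Lemma 3 shows that for each $i$ and each input state $\rho$ there is a state $\sigma$ with

$$\mathcal M_U^{(i)}(\rho)\preceq e^{10^{-6}\gamma_2^2n^2}\sigma\quad\text{for all }U.$$

Define the effects $E'_v=\mathbb E[(\mathcal M^{(2)}_{U_2})^\dagger(E_v)\mid v]$, where $\dagger$ denotes the adjoint channel. For every state $\rho$, Lemma 4 with $\gamma_1$ gives

$$\operatorname{tr}(\rho\,\mathbb E E'_v)=\mathbb E\operatorname{tr}\big(E_v\mathcal M^{(2)}_{U_2}(\rho)\big)\le e^{-\gamma_2n}.$$

So $\mathbb E\,E'_v\preceq e^{-\gamma_2n}I$.

The losses of the three stages are independent given $v$. If $\rho_0$ is the player's initial state, the winning probability is therefore $\mathbb E\operatorname{tr}(E'_v\mathcal M^{(1)}_{U_1}(\rho_0))$. By Lemma 4 with $\gamma_2$, this is at most $e^{-\gamma_2n/640}$.

A draw is good with probability at least $1/2$. Hence some fixed good draw has winning probability at most $2e^{-\gamma_2n/640}$. On that sequence, $R(T)\ge\frac12\sqrt{\lambda M}$ with the required probability. Since $M\ge\lambda$, this is the stated bound.

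**The case $M<\lambda$.** Here $n/(q\log n)=O(\lambda)$, so it suffices to force regret $\Omega(\lambda)$. Put $N=\lambda^2$, and replace the first two stages by $\lambda$ rounds of $\|x\|^2/10$. Call a draw good if (i)–(iii) hold.

On a good draw, the Hessians accumulated before the last stage sum to $(\lambda/5)I$. So $\Lambda_*\le16+\lambda+180N/\lambda\le C\lambda$. The loss of $v$ increases by at most $\sqrt N/10$, so $R(T)\ge0.4\lambda$ unless the player wins.

The player enters the last stage in a state independent of the $a_j$. By (11), it wins with probability at most $e^{-n/32}$. Averaging over good draws completes the proof. ∎

### B.6 Proof of Theorem 3

Put $N=\lfloor n^2/100\rfloor$, draw $a_1,\dots,a_N$ and $v$ as in Appendix B.5, and let $\Pi=I-vv^\top$. For $t\le N$ the adversary plays

$$f_t(x)=\tfrac12\|x\|^2-\tfrac12\big(v^\top(x-x_t)\big)^2+\tfrac14\big(x_t^\top(x-x_t)\big)^2.$$

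It then plays stage 3 of Appendix B.5, followed by zero losses.

For $t\le N$ we have $H_t=\Pi+\frac12x_tx_t^\top\preceq\frac32I$ and $\nabla f_t(x)=x_t+H_t(x-x_t)$. Thus on $\mathcal K$ the gradient has norm at most $4$, and

$$\nabla f_t(x)\nabla f_t(x)^\top\preceq2x_tx_t^\top+2\|x-x_t\|_{H_t}^2H_t\preceq16H_t.$$

Under (i), the later losses also satisfy $\nabla f_t\nabla f_t^\top\preceq16H_t$.

**The regret.** For $t\le N$ the feedback is $(\frac12\|x_t\|^2,x_t)$. The player's behavior in these rounds is therefore independent of the draw. With $b=v^\top x_t$,

$$f_t(v)-f_t(x_t)=b-\tfrac12b^2+\tfrac14(b-\|x_t\|^2)^2-\tfrac12\|x_t\|^2\le b.$$

By the symmetry of $v$, we have $\sum_{t\le N}v^\top x_t\le0$ with probability at least $1/2$. In that case the regret against $v$ in these rounds is nonnegative.

By (11), the player wins the last stage with probability at most $e^{-n/32}$. So with probability at least $1/3$, items (i)–(iii) hold and $R(T)\ge\sqrt N/2\ge n/25$. By averaging, we may fix a draw satisfying (i)–(iii) for which this regret bound has probability at least $1/3$.

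**The Newton bound.** Put $y_t=x_t/\sqrt2$ for $t\le N$ and $y_t=a_{t-N}$ for $N<t\le2N$. Let $b_t=v^\top y_t$ and $A_t=4I+\sum_{s\le t}H_s$. Since $\|y_t\|\le2$,

$$H_t\preceq2b_t^2vv^\top+9\Pi,\qquad b_t^2vv^\top\preceq2y_ty_t^\top+8\Pi.$$

For $t\le2N$ we also have $A_t\succeq4I+\frac t2\Pi+\sum_{s\le t}y_sy_s^\top$. Therefore

$$18A_t\succeq\Big(1+\sum_{s\le t}b_s^2\Big)vv^\top+t\Pi.$$

It follows that

$$\|\nabla f_t(x^*)\|_{A_t^{-1}}^2\le16\,\|A_t^{-1/2}H_tA_t^{-1/2}\|\le288\Big(\frac{2b_t^2}{1+\sum_{s\le t}b_s^2}+\frac9t\Big).$$

Summing over $t\le2N$ gives $\Lambda_*=O(\log n)$. ∎

### B.7 Proof of Theorem 4

We use the construction of Appendix B.5 with two changes. The independent entries of $Z_i$ are now $\mathcal N(0,n^{-8})$, so (iv) still holds with high probability. Also $M=\lfloor c_0n^2/(q\log n)\rfloor$, which is at most $n/10$ because $q\ge n$. Only the use of Lemma 3 needs to be replaced.

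Fix the player's random choices and its memory at the start of a stage. Let $h\in[-1,1]^d$ represent $P_i$, as in Appendix B.3. Each of the $Q=qM\le d$ queries returns a linear functional of $h+Z_i$, plus a known constant. By Gram–Schmidt, we may assume that the player adaptively queries orthonormal functionals $e_1,\dots,e_Q$.

Given the earlier answers, the $j$th answer has law $\mathcal N(e_j\cdot h,n^{-8})$, and $|e_j\cdot h|\le n$. The pointwise supremum of these densities over all means in $[-n,n]$ has integral $1+2n^5/\sqrt{2\pi}\le2n^5$. So the law of the answers is at most $(2n^5)^Q$ times a probability measure that does not depend on $h$.

This domination is preserved when we compute the final memory and average over the random choices and the initial memory. Hence $\rho(H)\preceq e^{CQ\log n}\sigma$ for a fixed state $\sigma$. For small $c_0$ the exponent is at most $10^{-6}\gamma_2^2n^2$, and the rest of Appendix B.5 applies unchanged. ∎
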